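# Sharp Limits on Boundedness of Level Sets for Semismooth KKT Reformulations over Unbounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In his study of semismooth reformulations of Karush-Kuhn-Tucker (KKT) systems, Qi (2006, *J. Global Optim.* 35, 343–366) asked when boundedness of the set of KKT points passes to the set of approximate KKT points. We study this question for monotone variational inequalities with convex inequality constraints and a Slater point. We show that the answer is positive for every such problem with a nonempty bounded solution set if and only if a radial growth rate of the constraint gradients is finite. The rate is infinite for the usual description of the epigraph of the exponential function. There, a smooth strictly convex program with a unique regular KKT point can have all positive level sets of its merit function unbounded, for every continuous NCP function. For convex polynomial constraints of degree d, with the other data normalized, the level sets are bounded up to a residual of order d⁻². We prove that this order is best possible, using one polynomial constraint in three variables and a smooth convex objective. We also characterize the feasible sets for which every description by such constraints is safe.

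**Mathematics Subject Classifications.** Primary: 90C33; Secondary: 65H10, 41A17.

**Key words:** convex polynomials, level sets, Markov inequality, NCP function, variational inequalities

## 1. Introduction

Given a continuously differentiable map $F:\Re^n\to\Re^n$, the variational inequality problem VI(X, F) asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge 0$ for all $x\in X$. In this paper

$$X=\{x\in\Re^n: g_i(x)\le 0,\ i=1,\dots,p\},$$

where each $g_i$ is convex and twice continuously differentiable on $\Re^n$. We assume throughout that there is a Slater point, and we translate it to the origin. Put

$$\sigma:=\min_i\,(-g_i(0))>0,\qquad \Lambda:=\max_i\|\nabla g_i(0)\|.$$

An NCP function is a function $\phi:\Re^2\to\Re$ with the same zeros as $\min\{a,b\}$. With $z=(x,u)$ and $L(z)=F(x)+\sum_i u_i\nabla g_i(x)$, the KKT system of VI(X, F) becomes

$$H(z):=\big(L(z),\ \phi(u_1,-g_1(x)),\dots,\phi(u_p,-g_p(x))\big)=0 .$$

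Its merit function is $\theta=\frac12\|H\|^2$. Unless we say otherwise, $\phi$ is metrically equivalent to the minimum function:

$$c_1^{-1}|\min\{a,b\}|\le|\phi(a,b)|\le c_2|\min\{a,b\}|. \tag{1.1}$$

This covers the Fischer-Burmeister function [9, 14] and the piecewise linear-rational function of Qi [11]. For $\epsilon\ge0$ let

$$Z_\epsilon:=\{z:\|H(z)\|\le\epsilon\},$$

$$Y_\epsilon:=\{z:\|L(z)\|\le\epsilon,\ |\min\{u_i,-g_i(x)\}|\le c_1\epsilon\ \text{ for all } i\},$$

and let $\bar X_\epsilon$ be the projection of $Y_\epsilon$ onto the $x$-space. Then $Z_\epsilon\subseteq Y_\epsilon$. The sets $Z_\epsilon$ and $\bar X_\epsilon$ are those of [11]. The Slater assumption loses nothing in the study of $Z_\epsilon$, since without it $Z_0$ is empty or unbounded.

Qi [11, Theorem 2.2] proved that $Z_\epsilon$ is bounded if $\bar X_\epsilon$ is bounded and an $\epsilon$-Mangasarian-Fromovitz condition holds. In our setting the latter condition is automatic for $c_1\epsilon<\sigma$, and $\bar X_\epsilon$ is bounded whenever $X$ is. Unbounded feasible sets remain. At the end of Section 2 of [11], Qi asked under what condition boundedness of $\bar X_0$ implies boundedness of $\bar X_\epsilon$ for small $\epsilon$.

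For monotone complementarity problems with a solution, no further condition is needed. Tseng [14] treated the strongly monotone case. The stability theory of $P_0$-functions and weakly univalent maps shows that a nonempty bounded solution set makes the small level sets bounded; see Facchinei [6], Ravindran and Gowda [12], and [8, Section 3.6]. That theory also covers our KKT system when $g$ is affine. For nonlinear $g$, however, the primal-dual map is in general monotone only where $u\ge0$. Facchinei, Fischer, Kanzow and Peng [7] keep $u\ge 0$ as a constraint, whereas $Z_\epsilon$ admits slightly negative multipliers.

Can arbitrarily small negative multipliers destroy boundedness? For which constraints does this happen? When it does not, how small must $\epsilon$ be? We know of no earlier answers.

In Section 2 we define the radial rate $\rho$ of the constraints and prove that, for monotone problems with a nonempty bounded solution set, $Z_\epsilon$ and $\bar X_\epsilon$ are bounded below an explicit level if $\rho<\infty$. In Section 3 we prove a converse. Thus $\rho<\infty$ is the exact condition on the constraints for a positive answer to Qi's question in this class. We also determine the sets $X$ all of whose descriptions satisfy it. Section 4 contains the main construction. It shows that the guaranteed level for convex polynomials of degree $d$ is exactly of order $d^{-2}$. In Section 5 we show that the Gauss-Newton method of [11] fails on these examples from starting points with correspondingly small residuals. Section 6 has some final remarks.

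## 2. The Radial Rate and Boundedness of Level Sets

For $\delta\ge-\sigma$ let $X(\delta):=\{x: g_i(x)\le\delta \text{ for all } i\}$. These sets have a common recession cone $X_\infty$, and every $g_i$ is nonincreasing in each direction $e\in X_\infty$ [13, Section 8].

**DEFINITION 2.1 Radial rate.** For $\delta>0$ let

$$\rho_\delta:=\limsup_{x\in X(\delta),\ \|x\|\to\infty}\ \max_i\frac{x^T\nabla g_i(x)}{\|x\|},$$

with $\rho_\delta=-\infty$ if $X$ is bounded. The radial rate of $g$ is $\rho:=\inf_{\delta>0}\rho_\delta$.

**DEFINITION 2.2 Margin.** For $0<\delta\le\sigma$, the margin of $F$ is

$$\gamma_\delta(F):=\inf_{e\in X_\infty,\ \|e\|=1}\ \sup_{y\in X(-\delta)}F(y)^Te,$$

with $\gamma_\delta(F)=+\infty$ if $X$ is bounded.

We shall often use the gradient inequality in the form

$$g_i(x)\ge g_i(0)-\Lambda\|x\|. \tag{2.1}$$

**LEMMA 2.1.** *Let $\|x^k\|\to\infty$ and $r_k=(x^k)^T\nabla g_i(x^k)/\|x^k\|$.*

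(i) *If $r_k$ is bounded above, then $\|\nabla g_i(x^k)\|=o(\|x^k\|)$.*

(ii) *If $\liminf r_k>0$, then $\|\nabla g_i(x^k)\|=o\big((x^k)^T\nabla g_i(x^k)\big)$.*

*Proof.* Maximize both sides of $g_i(y)\ge g_i(x)+\nabla g_i(x)^T(y-x)$ over $\|y\|\le R$, and use (2.1). This gives

$$R\|\nabla g_i(x)\|\le C_R+\Lambda\|x\|+x^T\nabla g_i(x),$$

with $C_R$ independent of $x$. Both claims follow because $R$ is arbitrary. □

The next lemma is a form of Crouzeix's criterion for bounded solution sets [5]. We include its short proof.

**LEMMA 2.2.** *If $F$ is monotone and $\bar X_0$ is nonempty and bounded, then $\gamma_\delta(F)>0$ for all small $\delta>0$.*

*Proof.* By the Slater condition, $\bar X_0$ is the solution set of VI(X, F). Let $x^*\in\bar X_0$ and let $e\in X_\infty$ be a unit vector. Suppose that $F(y)^Te\le0$ for all $y\in X$. By monotonicity, $F(y)^T(y-x^*-te)\ge0$ for all $y\in X$ and $t\ge0$. By Minty's lemma, $x^*+te$ is then a solution for every $t\ge 0$, a contradiction.

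Hence $F(y)^Te>0$ for some $y\in X$. Moving $y$ slightly towards the origin, we may assume that $g(y)<0$. By compactness, finitely many such $y$ serve for all unit vectors $e\in X_\infty$, with a uniform positive lower bound. They all lie in $X(-\delta)$ for small $\delta$. □

**THEOREM 2.1.** *Let $F$ be monotone, $0<\delta\le\sigma$ and $K:=\max\{\rho_\delta,\Lambda\}<\infty$. If*

$$c_1\epsilon<\delta\quad\text{and}\quad \epsilon\,(1+c_1pK)<\gamma_\delta(F), \tag{2.2}$$

*then $Y_\epsilon$, $Z_\epsilon$ and $\bar X_\epsilon$ are bounded.*

*Proof.* Fix $y\in X(-\delta)$ and put $\ell_i(x)=\nabla g_i(x)^T(x-y)$. By convexity, $\ell_i(x)\ge g_i(x)+\delta$.

Let $z\in Y_\epsilon$. Then $x\in X(\delta)$. If $u_i>c_1\epsilon$, then $|g_i(x)|\le c_1\epsilon$ and so $\ell_i(x)\ge\delta-c_1\epsilon$. All other multipliers satisfy $|u_i|\le c_1\epsilon$. Multiplying $L(z)$ by $x-y$ and using monotonicity, we obtain

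$$F(y)^T(x-y)+(\delta-c_1\epsilon)\sum_{u_i>c_1\epsilon}u_i\ \le\ \epsilon\|x-y\|+c_1\epsilon\sum_{i=1}^p|\ell_i(x)|. \tag{2.3}$$

Thus $u$ is bounded on $Y_\epsilon$ if $x$ is.

Suppose that $z^k\in Y_\epsilon$ and $\|x^k\|\to\infty$. We may assume that $x^k/\|x^k\|\to e\in X_\infty$. By Lemma 2.1(i), $\limsup \ell_i(x^k)/\|x^k\|\le\rho_\delta$. By (2.1), $\liminf \ell_i(x^k)/\|x^k\|\ge-\Lambda$. Dividing (2.3) by $\|x^k\|$ and taking limits gives $F(y)^Te\le\epsilon(1+c_1pK)$. This holds for every $y\in X(-\delta)$, contradicting (2.2). □

*Remark 2.1.* When $u\ge0$, only the lower bound on $\ell_i$ is needed. Hence $Y_\epsilon\cap\{u\ge0\}$ is bounded under (2.2) with $K=\Lambda$, whatever $\rho$ is. The radial rate measures the cost of leaving the multipliers unconstrained.

## 3. Necessity of a Finite Radial Rate

All our examples are convex programs of the following kind.

**DEFINITION 3.1 The class $\mathcal F_\gamma$.** For $\gamma>0$, let $\mathcal F_\gamma$ consist of the $C^\infty$ functions $f:\Re^n\to\Re$ whose Hessian is everywhere positive definite and which satisfy

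$$x^T\nabla f(x)\ge\frac{\gamma\|x\|^2}{\sqrt{1+\|x\|^2}}\quad\text{for all }x. \tag{3.1}$$

Let $F=\nabla f$ with $f\in\mathcal F_\gamma$. Then $F(0)=0$, and $z^*=0$ is the only KKT point. No constraint is active there and $\nabla_xL(z^*)$ is positive definite. So the nonsingularity conditions of [11, Theorem 4.1] hold at $z^*$. Taking $y=te$ with $t\to\infty$ in Definition 2.2 shows that $\gamma_\delta(F)\ge\gamma$ for all $\delta\in(0,\sigma]$.

**LEMMA 3.1.** *Let $f_0(x)$ be either $\gamma\sqrt{1+\|x\|^2}$ or $\frac12\|x\|^2$, and write $\nabla f_0(x)=\mu(x)x$. Suppose that, for some $\delta$ and $i$, a sequence $\{x^k\}\subset X(\delta)$ satisfies*

$$\|x^k\|\to\infty,\qquad \liminf_{k\to\infty}\ (x^k)^T\nabla g_i(x^k)/\|x^k\|>0.$$

*Then, after passing to a subsequence, there is a convex $C^\infty$ function $\psi\ge0$ with $\psi(0)=0$ such that $f=f_0+\psi$ satisfies*

$$\nabla f(x^k)=t_k\nabla g_i(x^k),\qquad t_k=\Big(1+\frac1k\Big)\frac{\mu(x^k)\|x^k\|^2}{(x^k)^T\nabla g_i(x^k)}>0. \tag{3.2}$$

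*Moreover, $f\in\mathcal F_\gamma$ in the first case and $f\in\mathcal F_1$ in the second.*

*Proof.* We may assume that $x^k/\|x^k\|\to e\in X_\infty$, and that all members $x$ of the sequence satisfy $x^Te>0$ and $x^T\nabla g_i(x)>0$. For such an $x$ and a fixed integer $k\ge1$, put

$$w=\Big(1+\frac1k\Big)\frac{\mu(x)\|x\|^2}{x^T\nabla g_i(x)}\nabla g_i(x)-\mu(x)x .$$

Since $\nabla g_i(x)^Te\le0$, we have $w^Te<0$. As $x$ runs through the sequence, $w^Tx=\mu(x)\|x\|^2/k\to\infty$. Also $\|w\|=o(w^Tx)$, by Lemma 2.1(ii).

We now choose a subsequence inductively, writing $w^k$ for the vector $w$ attached to its $k$th member $x^k$. Take $x^k$ so far along the original sequence that

- $(w^k)^T(y-x^k)\le-1$ if $\|y\|\le k$ or $y\in\{x^1,\dots,x^{k-1}\}$;
- $(w^j)^T(x^k-x^j)\le-1$ for all $j<k$.

The estimates above allow the first requirement. The second can be met because $(w^j)^Te<0$.

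Fix a convex $C^\infty$ function $\omega:\Re\to[0,\infty)$ that vanishes on $(-\infty,-1]$ and has $\omega'(0)=1$. Let

$$\psi(x)=\sum_{k\ge1}\omega\big((w^k)^T(x-x^k)\big).$$

The sum is locally finite, $\psi(0)=0$, and $\nabla\psi(x^k)=w^k$. This proves (3.2). Since $\psi$ is convex and minimal at the origin, $x^T\nabla\psi(x)\ge0$, and the last claim follows. □

In the situation of Lemma 3.1 we always take $F=\nabla f$ and

$$z^k=(x^k,u^k),\qquad u_i^k=-t_k,\qquad u^k_j=0\ \ (j\ne i). \tag{3.3}$$

Then $L(z^k)=0$.

**THEOREM 3.1.** *Let $\gamma>0$ and $0<\rho\le\infty$. There is $f\in\mathcal F_\gamma$, independent of $\phi$, such that for $F=\nabla f$ and every $\epsilon>c_2\gamma/\rho$, there are points $z$ with $\|H(z)\|<\epsilon$ and $\|x\|$ arbitrarily large. In particular, $Z_\epsilon$ and $\bar X_\epsilon$ are unbounded.*

*Proof.* By Definition 2.1, there are an index $i$ and a sequence with $\|x^k\|\to\infty$ such that

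$$\limsup_k\max_j g_j(x^k)\le0,\qquad \liminf_k\ (x^k)^T\nabla g_i(x^k)/\|x^k\|\ge\rho .$$

Apply Lemma 3.1 with $f_0=\gamma\sqrt{1+\|x\|^2}$. As $\mu(x)\|x\|\le\gamma$, we get $\limsup t_k\le\gamma/\rho$. At the points (3.3),

$$|\min\{u_i^k,-g_i(x^k)\}|=\max\{t_k,g_i(x^k)\},$$

while $\min\{u_j^k,-g_j(x^k)\}\to0$ for $j\ne i$. By (1.1), $\limsup\|H(z^k)\|\le c_2\gamma/\rho$. □

We can now answer Qi's question for monotone problems.

**THEOREM 3.2.** *The following statements about the constraint system $g$ are equivalent.*

(i) *$\rho<\infty$.*

(ii) *For every monotone $F$ with $\bar X_0$ nonempty and bounded, $\bar X_\epsilon$ is bounded for some $\epsilon>0$.*

(iii) *For every such $F$, $Z_\epsilon$ is bounded for some $\epsilon>0$.*

*Proof.* If (i) holds, Lemma 2.2 gives $\delta\in(0,\sigma]$ with $\rho_\delta<\infty$ and $\gamma_\delta(F)>0$. Theorem 2.1 then gives (ii) and (iii). If $\rho=\infty$, the function of Theorem 3.1 violates both. □

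**EXAMPLE 3.1.** Let $n=2$, $p=1$ and $g(x)=\exp(x_1)-x_2-2$. At $x=(\tau,\exp(\tau)-2)$ we have $g(x)=0$, and $x^T\nabla g(x)/\|x\|\sim\tau$ as $\tau\to\infty$. Hence $\rho=\infty$. Applying Lemma 3.1 along this curve gives $f\in\mathcal F_1$ and points with

$$H(z^k)=\big(0,\phi(-t_k,0)\big),\qquad t_k\sim1/\log\|x^k\| .$$

So every $Z_\epsilon$ with $\epsilon>0$ is unbounded, for *every continuous NCP function*. This includes the penalized Fischer-Burmeister function [4]. The gradient of the only constraint vanishes nowhere.

The radial rate depends on the functions $g_i$ and not only on $X$. A closed convex set $X$ is called *hyperbolic* if it lies within a bounded distance of $X_\infty$; see [2, 10] for these sets and their barrier cones. Polyhedra, cones and compact sets are hyperbolic. The epigraph of a parabola is not. The next theorem shows that the hyperbolic sets are exactly those for which every description is safe.

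**THEOREM 3.3.** (i) *If $X$ is hyperbolic, then $\rho_\delta\le0$ for all $\delta>0$.*

(ii) *If $X$ is not hyperbolic, there are a convex $C^\infty$ function $g_{p+1}$, with $g_{p+1}\le-\frac12$ on $X$, and a strongly convex $f\in\mathcal F_1$ with the following property. After the redundant constraint $g_{p+1}\le0$ is added, $Z_\epsilon$ is unbounded for $F=\nabla f$, every $\epsilon>0$ and every continuous NCP function.*

*Proof.* (i) By convexity, $X(\delta)\subseteq(1+\delta/\sigma)X$. So each $x\in X(\delta)$ can be written as $e+b$, with $e\in X_\infty$ and $b$ in a fixed bounded set. For $t>1$, (2.1) gives

$$(t-1)\,x^T\nabla g_i(x)\le g_i(tx)-g_i(x)\le g_i(tb)-g_i(0)+\Lambda\|x\| .$$

Hence $\rho_\delta\le\Lambda/(t-1)$. Let $t\to\infty$.

(ii) The outward normals of $X$ are dense in the polar cone of $X_\infty$ [13, Corollary 14.2.1, Theorem 23.4, Corollary 23.5.3]. Suppose that there is $R$ with $v^Tx\le R\|v\|$ whenever $v$ is normal to $X$ at $x$. Then $v^Ty\le R\|v\|$ for all $y\in X$ and all $v$ in that polar cone. Taking $v$ to be the projection of $y$ onto the polar cone gives $\operatorname{dist}(y,X_\infty)\le R$, a contradiction.

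So there are $x^k\in X$ and unit normals $v^k$ at $x^k$ with $s_k:=(v^k)^Tx^k\ge k+1$. With $\omega$ as in the proof of Lemma 3.1, put

$$g_{p+1}(x)=-1+\sum_{k\ge1}2^{-k-1}\,\omega\Big(2^{k+1}\|x^k\|^3\big((v^k)^Tx-s_k\big)\Big).$$

The $k$th term vanishes unless $(v^k)^Tx>k$. Hence the sum is locally finite, and each term contributes a nonnegative amount to $x^T\nabla g_{p+1}(x)$. The $k$th term alone gives $(x^k)^T\nabla g_{p+1}(x^k)\ge\|x^k\|^3$. Since $\omega\le1$ on $(-\infty,0]$, we have $-1\le g_{p+1}\le-\frac12$ on $X$.

Apply Lemma 3.1 with $i=p+1$ and $f_0=\frac12\|x\|^2$. Then $t_k\le2/\|x^k\|\to0$. The only nonzero component of $H(z^k)$ is $\phi(-t_k,-g_{p+1}(x^k))$, which tends to zero by continuity. □

## 4. Convex Polynomial Constraints

Markov's inequality [3, Section 5.1] states that a real polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$.

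**THEOREM 4.1.** *If all $g_i$ are convex polynomials of degree at most $d$, then $\rho_\delta\le d^2\Lambda$ for all $\delta>0$.*

*Proof.* Let $x\in X(\delta)$. For $t\in[0,1]$, the polynomial $g_i(tx)$ takes values in $[g_i(0)-\Lambda\|x\|,\delta]$. Subtract the midpoint of this interval and apply Markov's inequality at $t=1$. This gives

$$x^T\nabla g_i(x)\le d^2\big(\Lambda\|x\|+\delta-g_i(0)\big).\qquad\square$$

One might expect $d$ in place of $d^2$, because $\rho$ is measured at infinity. The ratio $x^T\nabla Q(x)/Q(x)$ equals the degree when $Q$ is homogeneous, and tends to the degree when $Q$ is univariate. The next theorem shows that the order $d^2$ nevertheless occurs at infinity for a convex polynomial.

**THEOREM 4.2.** *There is an absolute constant $c>0$ such that, for every sufficiently large even $m$, there is a convex polynomial $Q(a,b)$ of degree $8m$ with the following properties. We have $Q(0,0)=0$ and $\nabla Q(0,0)=0$. On the curve $a=b^4$, $Q$ is a positive multiple of $b^{8m}$ and*

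$$a\,\partial_aQ+b\,\partial_bQ\ge c\,m^2\,Q .$$

The idea is to place the steep end of a Chebyshev polynomial along the curve $a=b^4$. The oscillations of the Chebyshev polynomial must first be removed, and convexity in $(a,b)$ must then be checked on both sides of the curve. We need three lemmas. In them $C$ denotes absolute constants.

Let $N=m+3$, which is odd. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Using square brackets for divided differences, define the polynomial of degree $m$

$$S_0(s):=T_N[1,1,1,s]=\frac{T_N(s)-1-N^2(s-1)-\frac16N^2(N^2-1)(s-1)^2}{(s-1)^3}. \tag{4.1}$$

Put $\kappa:=S_0'(-1)$ and $S(s):=S_0(s)-\kappa(s-1)$.

**LEMMA 4.1.** *For large $N$, $S$ is convex and positive on $\Re$, with its minimum at $-1$. As $N\to\infty$,*

$$\kappa=O(N^4),\qquad S(1)\sim N^6/90,\qquad S'(1)\sim N^8/2520 .$$

*Proof.* For $s\ge-1$ we use the classical device of multiplying generating functions with nonnegative coefficients; see [1]. With $D_s=1-2st+t^2$, we have

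$$\sum_jU_j(s)t^j=\frac1{D_s},\qquad \sum_jT_j(s)t^j=\frac12+\frac{1-t^2}{2D_s}.$$

The divided difference of $s\mapsto 1/D_s$ at $s_0,\dots,s_k$ is $(2t)^k/(D_{s_0}\cdots D_{s_k})$. Therefore

$$\sum_jT_j[1,1,1,s,s,s]\,t^j=\frac{16t^5(1-t^2)}{D_1^3D_s^3}=4t^2\Big(\sum_jT_j[1,s]t^j\Big)\Big(\sum_jU_j[1,s]t^j\Big)^2 .$$

Both $T_j$ and $U_j$ attain their maximum over $[-1,1]$ at $1$, and are nondecreasing on $[1,\infty)$. So all coefficients on the right are nonnegative for $s\ge-1$. Hence $S_0''(s)=2T_N[1,1,1,s,s,s]\ge0$ there.

For $s\le-1$ put $v=1-s\ge2$. Since $N$ is odd,

$$S_0=v^{-3}T_N(v-1)+\big[v^{-3}-N^2v^{-2}+\tfrac16N^2(N^2-1)v^{-1}\big].$$

The bracket has a nonnegative second derivative when $(N^2-1)v\ge18$. The second derivative of the first term is

$$v^{-3}\big(T_N''-6T_N'/v+12T_N/v^2\big),$$

with $T_N$ and its derivatives evaluated at $v-1\ge 1$. All zeros of $T_N'$ lie in $(-1,1)$, so $T_N''/T_N'\ge(N-1)/v$. This term is therefore convex for $N\ge7$.

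Thus $S$ is convex, and $S'(-1)=0$ by construction. From (4.1) and $T_N'(-1)=N^2$ we get $\kappa=N^4/24+O(N^2)$ and $S(-1)=N^4/6+O(N^2)>0$. Finally,

$$S(1)=T_N'''(1)/6,\qquad S'(1)=T_N^{(4)}(1)/24-\kappa,\qquad T_N^{(k)}(1)=\prod_{j=0}^{k-1}\frac{N^2-j^2}{2j+1}.\qquad\square$$

On the region $\{b\ne0,\ a<b^4\}$ we use the smooth functions

$$r=b^2+\sqrt{b^4-a},\qquad \lambda=a/r^2 .$$

They satisfy

$$r>0,\qquad -1<\lambda<1,\qquad a=r^2\lambda,\qquad 2b^2=r(1+\lambda). \tag{4.2}$$

**LEMMA 4.2.** *Let $\chi$ be twice continuously differentiable. The function $W(a,b)=r^{2m}\exp\chi(\lambda)$ has a positive semidefinite Hessian at each point of this region where*

$$1-\lambda\ge\frac{26}m,\qquad|\chi'(\lambda)|\le\frac m{30},\qquad(1-\lambda^2)|\chi''(\lambda)|\le\frac m{30}. \tag{4.3}$$

*Proof.* Dots denote derivatives along an arbitrary straight line in the $(a,b)$-plane. Put

$$\alpha=\frac{\dot r}r,\qquad\zeta=\frac{\dot\lambda}{1+\lambda},\qquad h=\frac{1+\lambda}{1-\lambda},\qquad E=\zeta^2-\tfrac12(\alpha+\zeta)^2 .$$

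By (4.2), $\alpha+\zeta=2\dot b/b$. As $\ddot b=0$, we get $\dot\alpha+\dot\zeta=-\frac12(\alpha+\zeta)^2$, that is,

$$\ddot\lambda=(1+\lambda)(E-\dot\alpha).$$

The equation $\ddot a=0$ reads $(2\dot\alpha+4\alpha^2)\lambda+4(1+\lambda)\alpha\zeta+\ddot\lambda=0$. Eliminating $\ddot\lambda$, and then using $3\alpha\zeta\ge-\frac14\zeta^2-9\alpha^2$, we find

$$\dot\alpha=-2\alpha^2+h\big(\tfrac32\alpha^2+3\alpha\zeta+\tfrac12\zeta^2\big)\ \ge\ \tfrac14h\zeta^2-8(1+h)\alpha^2. \tag{4.4}$$

Let $V=\log W$ and $\eta=(1+\lambda)\chi'$. Then

$$\dot V=2m\alpha+\eta\zeta,\qquad \ddot V=(2m-\eta)\dot\alpha+\eta E+(1+\lambda)^2\chi''\zeta^2 .$$

We have $1+\lambda\le2\min\{1,h\}$, $(1+\lambda)^2=h(1-\lambda^2)$ and $1+h=2/(1-\lambda)$. So (4.3) gives

$$|\eta|\le\frac m{15}\min\{1,h\},\qquad(1+\lambda)^2|\chi''|\le\frac{mh}{30},\qquad(1+h)\eta^2\le\frac{m^2h}{225},\qquad 13(1+h)\le m .$$

In particular $m\le2m-\eta\le3m$. With (4.4) and $|E|\le\alpha^2+\zeta^2$, this yields

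$$\ddot V\ge\tfrac3{20}mh\zeta^2-26m(1+h)\alpha^2 .$$

Since $2m^2\alpha^2\le\dot V^2+\eta^2\zeta^2$, we also have

$$26m(1+h)\alpha^2\le\dot V^2+\tfrac{13}{225}mh\zeta^2 .$$

As $\frac{13}{225}<\frac3{20}$, we conclude that $\ddot W/W=\ddot V+\dot V^2\ge0$. □

Let $s(\lambda)=\frac12(\lambda+1/\lambda)$, and consider the polynomial $\Pi(\lambda):=\lambda^mS(s(\lambda))$.

**LEMMA 4.3.** *There are absolute constants $A,B>0$ such that the following holds for large $N$, with $\lambda_-=-N^{-6/N}$ and $\lambda_+=1-A/N$.*

(i) *On $[\lambda_-,\lambda_+]$, $\Pi$ is positive and $\chi=\log\Pi$ satisfies* (4.3).

(ii) *On $J:=[s(\lambda_-),s(\lambda_+)]$, we have $S\le BN^6$.*

*Proof.* We have $T_N(s(\lambda))=\frac12(\lambda^N+\lambda^{-N})$ and $s(\lambda)-1=(1-\lambda)^2/(2\lambda)$. Hence (4.1) gives

$$\Pi(\lambda)=4(1-\lambda)^{-6}\big(1+\Delta(\lambda)\big),$$

where

$$\Delta=\lambda^{2N}-2\lambda^N-N^2(1-\lambda)^2\lambda^{N-1}-\frac{N^2(N^2-1)}{12}(1-\lambda)^4\lambda^{N-2}-\frac\kappa8(1-\lambda)^8\lambda^{N-4}.$$

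Wherever $|\Delta|\le\frac12$, we have $\Pi>0$ and

$$|\chi'|\le\frac6{1-\lambda}+2|\Delta'|,\qquad|\chi''|\le\frac6{(1-\lambda)^2}+2|\Delta''|+4|\Delta'|^2. \tag{4.5}$$

First let $0\le\lambda\le\lambda_+$, and put $\nu=N(1-\lambda)\ge A\ge1$. Each term of $\Delta$ is a multiple of $(1-\lambda)^i\lambda^l$, with $i\le8$, $N-4\le l\le2N$ and a coefficient of size at most $CN^i$. Since $\lambda^{N-6}\le\exp(-\nu/2)$ for $N\ge12$,

$$|\Delta^{(j)}|\le CN^j\nu^8\exp(-\nu/2),\qquad j=0,1,2 .$$

For large $A$ this gives $|\Delta|\le\frac12$. As $1-\lambda^2\le2\nu/N$, (4.5) then gives

$$|\chi'|+(1-\lambda^2)|\chi''|\le CN\big(\nu^{-1}+\nu^{17}\exp(-\nu/2)\big).$$

Fix $A\ge52$ so large that the right side is at most $N/60$ for all $\nu\ge A$. Then (4.3) holds, because $m\ge N/2$.

Next let $\lambda_-\le\lambda\le0$. The coefficients of the five terms of $\Delta$ are $O(N^4)$, and $|\lambda|^{N-6}\le CN^{-6}$. Hence $|\Delta^{(j)}|\le CN^{j-2}$ for $j=0,1,2$. For large $N$ we get $|\Delta|\le\frac12$, and (4.5) bounds $\chi'$ and $\chi''$ by absolute constants. So (4.3) holds again. This proves (i).

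At $\lambda=\lambda_\pm$ and for large $N$,

$$S(s(\lambda))\le6|\lambda|^{-N}(1-\lambda)^{-6}\le6\exp(2A)N^6 .$$

Convexity of $S$ gives (ii) with $B=6\exp(2A)$. □

*Proof of Theorem 4.2.* Put $P=S/(BN^6)$ and $s=2b^4/a-1$. Define

$$W(a,b)=a^mP(s),\qquad Q(a,b)=4a^{2m}+W(a,b)^2 .$$

Since $P$ has degree $m$, $W$ is a form of degree $m$ in $a$ and $b^4$. Thus $Q$ is a polynomial of degree $8m$ which vanishes at the origin together with its gradient. By continuity, it suffices to show that its Hessian is positive semidefinite where $ab\ne0$.

*Case 1: $s\notin J$.* As $J\supset[-1,1]$, we have $|s|>1$ and hence $a<b^4$. By (4.2), $s=s(\lambda)$, and so $\lambda_-<\lambda<\lambda_+$. Moreover $W=r^{2m}\Pi(\lambda)/(BN^6)$. By Lemmas 4.2 and 4.3, $W$ is positive and has a positive semidefinite Hessian. The same then holds for $Q$.

*Case 2: $s\in J$.* Here $0<P(s)\le1$. Write $Q=a^{2m}R(s)$ with $R=4+P^2$. Since $P$ is convex and positive, $R''\ge2P'^2$. Therefore

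$$RR''\ge8P'^2\ge2R'^2. \tag{4.6}$$

Along a straight line, with $\beta=\dot a/a$,

$$a^{-2m}\ddot Q=\big[2m(2m-1)R\beta^2+4mR'\beta\dot s+R''\dot s^2\big]+R'\ddot s .$$

The bracket is a positive semidefinite form in $(\beta,\dot s)$, by (4.6). For $a>0$ the function $s+1=2b^4/a$ is positive and convex. For $a<0$ it is negative and concave. By Lemma 4.1, $(s+1)R'(s)\ge0$. Hence $R'\ddot s\ge0$ for both signs of $a$, and $\ddot Q\ge0$.

So $Q$ is convex. On the curve $a=b^4\neq 0$ we have $s=1$, $Q=R(1)b^{8m}$ and $a\,\partial_as+b\,\partial_bs=6$. Thus

$$\frac{a\,\partial_aQ+b\,\partial_bQ}Q=2m+\frac{12P(1)P'(1)}{4+P(1)^2}.$$

By Lemma 4.1, $P(1)\to1/(90B)$ and $P'(1)\sim N^2/(2520B)$. The right side is therefore at least $cm^2$. □

We now determine the guaranteed level of boundedness. Call a single constraint $g$ *normalized* if $g(0)=-1$ and $\|\nabla g(0)\|=1$.

**THEOREM 4.3.** *Let $p=1$ and $F=\nabla f$.*

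(i) *For every normalized convex polynomial $g$ of degree at most $d$ and every $f\in\mathcal F_1$, the sets $Z_\epsilon$ and $\bar X_\epsilon$ are bounded if $\epsilon<1/(1+c_1d^2)$.*

(ii) *There is an absolute constant $C_0$ with the following property. For every sufficiently large $d$, there are a normalized convex polynomial $g$ on $\Re^3$ of degree at most $d$ and a function $f\in\mathcal F_1$, both independent of $\phi$, such that $Z_\epsilon$ and $\bar X_\epsilon$ are unbounded if $\epsilon\ge C_0c_2/d^2$.*

*Proof.* Part (i) follows from Theorems 2.1 and 4.1 with $\delta=\sigma=\Lambda=1$.

For (ii), take the largest even $m$ with $8m\le d$, and let

$$g(x)=\tau Q(x_1,x_2)-x_3-1. \tag{4.7}$$

Any $\tau>0$ will do. For use in Section 5, we take $\tau$ so small that $|x^T\nabla g(x)|\le3$ for $\|x\|\le2$.

At $x=(b^4,b,\tau Q(b^4,b)-1)$ we have $g(x)=0$ and $x^T\nabla g(x)\ge(cm^2-1)\tau Q(b^4,b)$. Also $\|x\|\sim\tau Q(b^4,b)$ as $b\to\infty$. Hence $\rho\ge cm^2-1$, and Theorem 3.1 applies. □

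## 5. Consequences for the Generalized Gauss-Newton Method

Let $\phi$ be a regular pseudo-smooth NCP function in the sense of [11] that satisfies (1.1). Then $\theta$ is continuously differentiable with $\nabla\theta=G^TH$, where $G$ is the generalized derivative of $H$. Algorithm 2 of [11], with the parameter choice of its Theorem 6.2, uses the direction

$$-(G^TG+\beta I)^{-1}G^TH,\qquad\beta=\min\{\theta,\|\nabla\theta\|\}, \tag{5.1}$$

and an Armijo step size in $(0,1]$. The additional step of [11, Section 7] changes only the multipliers and does not increase $\theta$.

**THEOREM 5.1.** *Consider either of the following situations.*

(i) *$\rho=\infty$, $f\in\mathcal F_1$ is given by Theorem 3.1, and $\epsilon>0$ is arbitrary.*

(ii) *$g$ and $f$ are given by Theorem 4.3(ii), $\epsilon=C_0c_2/d^2$, and $d$ is sufficiently large in terms of $c_1$ and $c_2$.*

*Then $Z_\epsilon$ contains a nonempty open set of starting points from which all iterates of the method, with or without the additional step, satisfy $\|x^k\|>2$. In particular, they do not approach the unique solution $x^*=0$.*

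*Proof.* Let $M=\max_i\max_{\|x\|\le2}|x^T\nabla g_i(x)|$ and

$$\epsilon_0=\min\Big\{\frac\sigma{c_1},\ \frac1{\sqrt2\,(2+c_1pM)}\Big\}.$$

Suppose that $\epsilon':=\|H(z)\|<\epsilon_0$ and $1\le\|x\|\le2$. As in the proof of Theorem 2.1 with $y=0$, each index satisfies $u_i\,x^T\nabla g_i(x)\ge0$ or $|u_i|\le c_1\epsilon'$. By (3.1),

$$2\epsilon'\ge x^TL(z)\ge1/\sqrt2-c_1pM\epsilon',$$

which is impossible. So $\|H(z)\|\ge\epsilon_0$ whenever $1\le\|x\|\le2$.

The norm of (5.1) is at most $\min\{\|\nabla\theta\|/\beta,\ \|H\|/(2\sqrt\beta)\}\le1$, and $\theta$ does not increase along the iterates. Hence a sequence started in the open set

$$\{z:\ \|x\|>2,\ \|H(z)\|<\min\{\epsilon,\epsilon_0\}\}$$

stays in that set. In case (i) the set is nonempty by Theorem 3.1. In case (ii), $M\le3$ by the choice of $\tau$ in (4.7). So $\epsilon<\epsilon_0$ for large $d$, and Theorem 3.1 applies again. □

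## 6. Concluding Remarks

For monotone variational inequalities with convex inequality constraints and a Slater point, finiteness of the radial rate is the exact condition on the constraints under which a nonempty bounded solution set always gives bounded small level sets. When the rate is infinite, uniqueness and regularity of the KKT point do not help. For convex polynomial constraints the rate is finite, and the guaranteed level for a normalized constraint of degree $d$ has the exact order $d^{-2}$.

Our criterion concerns all monotone maps at once. A particular $F$ may still have bounded level sets when $\rho=\infty$. The objectives in our examples are smooth but not polynomial, and we do not claim that the order $d^{-2}$ is sharp for polynomial $F$. Qi's question for nonmonotone maps or nonconvex constraints is not addressed here.

## References

1. Askey, R. (1975), *Orthogonal Polynomials and Special Functions*, SIAM, Philadelphia.
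2. Bair, J. (1983), Quelques questions soulevées par le cône barrière d'un convexe, *Comment. Math. Univ. Carolin.* 24, 731–740.
3. Borwein, P. and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, Springer-Verlag, New York.
4. Chen, B., Chen, X. and Kanzow, C. (2000), A penalized Fischer-Burmeister NCP-function, *Math. Prog.* 88, 211–216.
5. Crouzeix, J.-P. (1997), Pseudomonotone variational inequality problems: Existence of solutions, *Math. Prog.* 78, 305–314.
6. Facchinei, F. (1998), Structural and stability properties of $P_0$ nonlinear complementarity problems, *Math. Oper. Res.* 23, 735–745.
7. Facchinei, F., Fischer, A., Kanzow, C. and Peng, J.-M. (1999), A simply constrained optimization reformulation of KKT systems arising from variational inequalities, *Appl. Math. Optim.* 40, 19–37.
8. Facchinei, F. and Pang, J.S. (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems, I-II*, Springer-Verlag, New York.
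9. Fischer, A. (1992), A special Newton-type optimization method, *Optimization* 24, 269–284.
10. Goossens, P. (1986), Hyperbolic sets and asymptotes, *J. Math. Anal. Appl.* 116, 604–618.
11. Qi, L. (2006), Boundedness and regularity properties of semismooth reformulations of variational inequalities, *J. Global Optim.* 35, 343–366.
12. Ravindran, G. and Gowda, M.S. (2000), Regularization of $P_0$-functions in box variational inequality problems, *SIAM J. Optim.* 11, 748–760.
13. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
14. Tseng, P. (1996), Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.* 89, 17–37.
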